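\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rt}{R_n^{\mathrm{test}}}
\newcommand{\Rp}{R_n^{\mathrm{post}}}
\newcommand{\Bt}{B_n^{\mathrm{test}}}
\newcommand{\Bp}{B_n^{\mathrm{post}}}

\begin{document}

\title{The Statistical Price of Correcting\\ Label Noise at Test Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known label noise can be removed during training, by correcting the objective function, or at test time, by correcting an estimate of the noisy posterior. The two corrections agree for an unrestricted model and infinitely many samples. We determine how far apart they are with $n$ samples, for a general class of classifiers and noise rates that vary with the input within a convex class of functions. The regret bound of objective function correction does not depend on this noise class. In contrast, the minimax regret of test-time correction vanishes if and only if the noise class has finite fat-shattering dimension, although the exact transition matrix of the test point is supplied. When the classifiers include the Bayes rule, we determine this regret for every noise class up to a logarithmic factor. In general, if the dimension at scale $\gamma$ grows as $\gamma^{-\kappa}$, the rate lies between $n^{-1/\max\{\kappa+2,2\kappa-1\}}$ and $n^{-1/\max\{\kappa+2,2\kappa\}}$, and both ends are attained. For two classes and Lipschitz noise rates in dimension $D\ge3$ it is $n^{-1/(2D-1)}$, against $n^{-1/2}$ for objective function correction. These lower bounds hold for every test-time method, and the upper bounds are achieved by posterior correction. Finally, with many classes, posterior correction pays a price of order $n^{-1/3}$ even for class-conditional noise.
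\end{abstract}

\section{Introduction}

Labels collected at scale contain mistakes, and the chance of a mistake usually depends on the input. A standard response is to model the mistakes by a transition matrix and to invert it.

The inversion can be done at two stages. Novello and Tonello \cite{nt} develop both for $f$-divergence based posterior maximization learning ($f$-PML). Their \emph{objective function correction} removes the bias of the training objective. Their \emph{posterior correction} trains on the noisy labels and adjusts the estimated posterior of each test point. The second is attractive because training needs no knowledge of the noise, and a revised noise model needs no retraining. They prove that both recover the Bayes classifier at the population optimum over all functions, and they report similar accuracy for the two.

This leaves open whether one correction can replace the other in a learning problem, where the sample is finite and the posterior may be far more complicated than a good classifier. The question concerns more than one objective or architecture. We ask whether \emph{any} training procedure that does not see the noise can be repaired at test time so as to match the best classifier of a given class.

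In this paper, we answer this question with upper and lower minimax bounds. Postponing the correction costs at least as many samples as it would take to learn the noise rates by regression. This is so although the rates are never estimated, because they are revealed exactly at the test point. It remains so when the task is only to choose between two constant classifiers, one of which is Bayes optimal.

Our contributions are the following:
\begin{itemize}
\item We characterize the noise classes that can be corrected at test time. When the Bayes classifier belongs to the class of classifiers, we determine the minimax regret of every noise class up to a logarithmic factor, and show that posterior correction is optimal among all test-time methods.
\item Without that assumption, we find the best and the worst rate compatible with a given growth of the fat-shattering dimension. They differ for rich noise classes. H\"older classes attain the best rate, and a class built from codes attains the worst.
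\item For the class-conditional model of \cite{nt}, we determine the price of posterior correction as a function of the sample size, the number of classes and the noise level, up to logarithmic factors.
\end{itemize}

\section{Related Work}

We review the three lines of work closest to our question.

\paragraph{Objective function correction} Unbiased losses for a known transition matrix appear in \cite{natarajan,patrini}, and \cite{vr} gives a general finite-sample theory. They compete with the best member of a class, with no assumption on the posterior.

\paragraph{Posterior correction} Plug-in rules for noisy labels go back at least to \cite{lugosi}. The guarantees in \cite{zla,priebe,nt} are useful when the estimate approaches the true noisy posterior. Input-dependent noise is analyzed in \cite{menon,cannings,zhu}, mainly for classifiers that ignore it, and input-dependent transition matrices are fitted in \cite{xia}. We know of no earlier minimax comparison of the two corrections.

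\paragraph{Omniprediction} An omnipredictor is a single posterior estimate whose plug-in decisions compete with a class for many losses \cite{omni}. It can be obtained by making the residuals uncorrelated with suitable tests \cite{lossoi}, also for losses that depend on the input \cite{kp}. For binary labels and losses that do not depend on the input, it costs essentially no more samples than a single loss \cite{okk,gt}. Multi-class upper bounds are given in \cite{hty}. Lower bounds for large multi-class loss families, against one or two hypotheses, are given in \cite{multi}. Passing a class of tests that depend only on the input is governed by the fat-shattering dimension of that class \cite{hpr}.

\section{Correction During Training and at Test Time}

Sec.~\ref{s:model} describes the noise model, and Sec.~\ref{s:obj} recalls the guarantee of objective function correction. Sec.~\ref{s:post} characterizes test-time correction, and Sec.~\ref{s:conv} gives its rates. Sec.~\ref{s:cc} treats class-conditional noise. Sec.~\ref{s:comp} relates our results and tools to earlier ones. All proofs are in the appendices.

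\subsection{Label Noise Model}\label{s:model}

Let $(X,Y)$ have an arbitrary law $P$ on $\cX\times[K]$, with posterior $p(x)$, a row vector in the simplex $\Delta_K$. The noisy label satisfies $\Prob(\tilde Y=j\mid Y=i,X=x)=T_{ij}(x)$, so its posterior is $q(x)=p(x)T(x)$. The sample $S$ consists of $n$ independent copies of $(X,\tilde Y)$.

A \emph{noise class} is a convex set $\cW$ of functions $\cX\to[0,1]$ that contains the constants $0$ and $1$. Fix $b>0$ with $(K-1)b<1/2$. The admissible noise fields are
\begin{equation}
T_{ij}(x)=b\,w_{ij}(x),\qquad w_{ij}\in\cW,\quad i\ne j,
\end{equation}
with the diagonal completing each row to one. Each $T(x)$ is invertible, with uniformly bounded inverse. If $U_j(x)$ is the $j$-th column of $T(x)^{-1}$, then
\begin{equation}\label{e:inv}
p_j(x)=q(x)\cdot U_j(x).
\end{equation}

Let $\cH$ be a class of classifiers of finite Natarajan dimension $V$, and let $n\ge\max\{V,3\}$. Except in Sec.~\ref{s:cc}, we assume that $\cH$ contains the constant classifiers $1$ and $2$, as any network with a free affine output layer does. Write $\acc(h)=\Prob(h(X)=Y)$. The \emph{regret} of a method is $\sup_{h\in\cH}\acc(h)$ minus the method's expected clean accuracy. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $b$.

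\subsection{Objective Function Correction}\label{s:obj}

By \eqref{e:inv}, the average
\begin{equation}
\frac1n\sum_{i=1}^n\bigl(T(X_i)^{-1}\bigr)_{\tilde Y_i,\,h(X_i)}
\end{equation}
is an unbiased estimate of $\acc(h)$. Up to a positive factor, the bias subtraction of \cite{nt} is this reweighting applied to the $f$-PML objective. By standard uniform convergence \cite{natarajan,ssbd}, its maximizer over $\cH$ has regret at most
\begin{equation}\label{e:obj}
C\sqrt{V\ln n/n}.
\end{equation}
The class $\cW$ does not appear in this bound.

\subsection{Posterior Estimator Correction}\label{s:post}

A \emph{posterior correction method} computes a possibly randomized estimate $\hat q:\cX\to\Delta_K$ from $S$ and predicts
\begin{equation}\label{e:post}
\argmax_{j\in[K]}\ \hat q(x)\cdot U_j(x).
\end{equation}
Ties go to the smallest index. More generally, a \emph{test-time method} is any randomized rule that predicts from $S$, $x$ and the matrix $T(x)$. It knows $\cH$ and $\cW$, keeps the whole sample, and has unlimited computing power. It does not see $T$ at other points.

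Let $\Rp$ and $\Rt$ be the smallest worst-case regret, over all $P$ and admissible $T$, of these two kinds of method. Define $\Bp$ and $\Bt$ in the same way, but only over laws $P$ for which $\cH$ contains a Bayes classifier.

Points $x_1,\dots,x_m$ are \emph{$\gamma$-shattered} if there are levels $r_1,\dots,r_m$ such that for each $\sigma\in\{\pm1\}^m$ some $w\in\cW$ has $\sigma_i(w(x_i)-r_i)\ge\gamma$ for all $i$. The fat-shattering dimension $d(\gamma)$ is the supremum of such $m$. Define
\begin{align}
a_n(\gamma)&=\sqrt{\min\{d(\gamma),n\}/n},\\
\delta_n&=\sup_{\gamma>0}\min\{a_n(\gamma),\gamma\},\\
\varepsilon_n&=\sup_{\gamma>0}\min\bigl\{a_n(\gamma),\sqrt{\gamma\,a_n(\gamma)}\bigr\}.
\end{align}
Thus $\delta_n$ is the scale at which $d(\gamma)\approx n\gamma^2$, the usual balance for regression over $\cW$. Theorem~\ref{t:bayes} shows that this scale is the price of postponing the correction.

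\begin{theorem}\label{t:bayes}
For every noise class,
\begin{align}
c\bigl(\sqrt{V/n}+\delta_n\bigr)&\le\Bt\le\Bp\notag\\
&\le C\bigl(\sqrt{V/n}+\delta_n\bigr)\ln n .
\end{align}
\end{theorem}

The lower bound rests on the fact that one noisy distribution is compatible with two noise fields that make opposite constant classifiers optimal. Each field leaves some points at a neutral transition matrix. To decide correctly at such a point, the method must know on which side of the neutral threshold the noisy posterior lies.

Theorem~\ref{t:agn} removes the assumption on the Bayes classifier.

\begin{theorem}\label{t:agn}
For every noise class,
\begin{equation}
\Bt\le\Rt\le\Rp\le C\bigl(\sqrt{V/n}+\varepsilon_n\bigr)\ln n .
\end{equation}
\end{theorem}

\begin{corollary}\label{c:iff}
Each of $\Rp$, $\Rt$, $\Bp$ and $\Bt$ tends to zero if and only if $d(\gamma)<\infty$ for every $\gamma>0$.
\end{corollary}

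\subsection{Convergence Rates}\label{s:conv}

We say that $\cW$ has \emph{exponent} $\kappa>0$ if $d(\gamma)=\gamma^{-\kappa+o(1)}$ as $\gamma\to0$. In this subsection, $\cH$ and $\cW$ are fixed and $n\to\infty$.

\begin{theorem}\label{t:rates}
If $\cW$ has exponent $\kappa$, then $\Bt$ and $\Bp$ both equal $n^{-1/(\kappa+2)+o(1)}$, and
\begin{align}
\Rt&\ge n^{-1/\max\{\kappa+2,\,2\kappa-1\}+o(1)},\label{e:low}\\
\Rp&\le n^{-1/\max\{\kappa+2,\,2\kappa\}+o(1)}.\label{e:up}
\end{align}
\end{theorem}

The bounds agree for $\kappa\le2$. For $\kappa>2$, Theorems~\ref{t:holder} and~\ref{t:code} show that neither can be improved. Hence the exponent of a rich noise class does not determine its rate.

\begin{theorem}\label{t:holder}
Let $K=2$, $\cX=[0,1]^D$ and $0<\alpha\le1$. Let $\cW$ consist of all $w:\cX\to[0,1]$ with $|w(x)-w(x')|\le\|x-x'\|_\infty^\alpha$. This class has exponent $\kappa=D/\alpha$, and $\Rt$ and $\Rp$ both equal
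\begin{equation}
n^{-1/\max\{\kappa+2,\,2\kappa-1\}+o(1)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:code}
For every $\kappa>2$ there is a noise class of exponent $\kappa$, on a countable set, for which $\Rt$ and $\Rp$ both equal $n^{-1/(2\kappa)+o(1)}$.
\end{theorem}

The slower rates come from a second mechanism. A method with regret $\epsilon$ must switch from one class to the other as the overall noise level moves through a window of width about $\epsilon$. It then also reacts to local fluctuations of the noise of size $\gamma\ll\epsilon$, and changes a fraction $\gamma/\epsilon$ of its decisions. These changes can all be harmful, which forces $\epsilon\gtrsim\sqrt\gamma$.

For H\"older noise, a harmful fluctuation requires nearby points to have correlated labels. The estimator of Theorem~\ref{t:holder} uses local majority votes to turn this correlation into a gain that offsets the loss. In the class of Theorem~\ref{t:code}, harmful fluctuations produce no correlation that $n$ samples can detect.

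\subsection{Class-Conditional Noise}\label{s:cc}

In the uniform off-diagonal model of \cite{nt}, $T_{ij}=e_j$ for all $i\ne j$, independently of $x$. Posterior correction then predicts
\begin{equation}\label{e:shift}
\argmax_{j\in[K]}\ \hat q_j(x)-e_j .
\end{equation}
Since $f$-PML estimates need not be normalized, we allow any $\hat q(x)\in\mathbb R^K$. Here $T(x)$ reveals the whole noise model, and a general test-time method could retrain. Theorem~\ref{t:cc} therefore concerns the rule \eqref{e:shift} itself.

\begin{theorem}\label{t:cc}
Let $n^{-1/2}\le\rho\le1/2$, and consider all $e\ge0$ with $\sum_je_j\le\rho$. Put
\begin{equation}
\pi_n=\min\bigl\{\sqrt{K/n},\ (\rho/n)^{1/3}\bigr\}.
\end{equation}
For every $\cH$, some estimator $\hat q$ gives \eqref{e:shift} worst-case regret at most $C(\sqrt{V/n}+\pi_n)\ln(Kn)$. For a class of two classifiers, every estimator has worst-case regret at least $c\,\pi_n$, even if one of the two is Bayes optimal. Here $c$ and $C$ are absolute.
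\end{theorem}

\subsection{Comparison with Related Work}\label{s:comp}

The identities of \cite{nt} give both corrections zero regret at the unrestricted population optimum. Our results show that their finite-sample regrets can differ by a polynomial factor, or by a constant that never vanishes. The binary results of \cite{okk,gt} correspond to constant noise rates, where $\delta_n\asymp n^{-1/2}$ and there is no extra price. The lower bounds of \cite{multi} use many losses on the simplex. Ours already hold for two classes and clean accuracy, and apply to arbitrary test-time rules.

For squared-loss regression, \cite{rst} shows that minimax risk and minimax regret can separate beyond entropy exponent $2$, with rates $n^{-2/(\kappa+2)}$ and $n^{-1/\kappa}$. Two of our rates are the square roots of these. Their lower bounds, like ours, use supports much larger than the sample.

Our upper bounds use the decomposition of \cite{lossoi}. Lemma~\ref{l:fore} combines two known tools: fixed-point forecasting \cite{vts,fh,fp} and chaining of experts \cite{cbl99}. We also use Assouad's method, Maurey's sampling argument and the polynomial construction of limited independence. The new steps are the two lower-bound mechanisms for test-time methods, the tests that match them, and the local votes of Theorem~\ref{t:holder}.

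\section{Results for Specific Noise Models}

Tab.~\ref{tab} applies the theorems to four noise classes. Rates that are constant on each of $k$ groups, such as annotators, have $d(\gamma)=k$ for $\gamma\le1/2$. Rates that increase with a real-valued difficulty score have $d(\gamma)\asymp1/\gamma$. Unrestricted rates on an infinite set have $d(\gamma)=\infty$ for $\gamma\le 1/2$. In every row, objective function correction attains $n^{-1/2+o(1)}$ by \eqref{e:obj}.

\begin{table}[h]
\caption{Minimax regret of test-time correction for $K=2$ and fixed $\cH$, up to factors $n^{o(1)}$.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Noise rates & Bayes rule in $\cH$ & General case\\
\midrule
Constant on $k\le n$ groups & $\sqrt{k/n}$ & $\sqrt{k/n}$\\
Monotone in a score & $n^{-1/3}$ & $n^{-1/3}$\\
Lipschitz, $D\le3$ & $n^{-1/(D+2)}$ & $n^{-1/(D+2)}$\\
Lipschitz, $D\ge3$ & $n^{-1/(D+2)}$ & $n^{-1/(2D-1)}$\\
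Unrestricted & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We compared the correction of label noise during training with its correction at test time. Posterior correction can compete with a general class of classifiers without a model of the posterior. It pays for the complexity of the noise, however, whereas objective function correction does not.

Our estimators are randomized, are not the $f$-PML maximizers, and are not claimed to be computationally efficient. The exact H\"older rate for $\kappa>2$ is proved only for two classes. A complexity measure that determines $\Rt$ for every class with $\kappa>2$ remains to be found.

\newpage
\onecolumn
\appendices

\section{Auxiliary Results}

We make the usual measurability assumptions, which are automatic for countable $\cX$. All covers are in the supremum norm and consist of members of the covered set. We use three published facts.
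\begin{itemize}
\item[(F1)] \cite[Lemma 29.4]{ssbd} On any $n$ points, $\cH$ induces at most $\Pi=(nK^2)^V$ labelings.
\item[(F2)] \cite{abch} On any $n$ points and for $0<v\le1$, the class $\cW$ has a $v$-cover of size at most $N_n(v)$, where $\ln N_n(v)\le C\min\{d(v/8),n\}\ln^2(2n/v)$. Equivalently, $\sqrt{\ln N_n(v)/n}\le Ca_n(v/8)\ln(2n/v)$.
\item[(F3)] \cite[Theorem 2.2]{plg} For $N$ experts with payoffs in an interval of length $\ell$, exponential weights has regret at most $\ell\sqrt{(n\ln N)/2}$ on every sequence of $n$ rounds.
\end{itemize}
The constants in $\cW$ give $d(1/2)\ge1$, so $\varepsilon_n\ge\delta_n\ge\frac12n^{-1/2}$. The absolute row sums of $I-T(x)$ are at most $2(K-1)b<1$, so $\|U_j(x)\|_\infty\le C$. From $T^{-1}-T'^{-1}=T^{-1}(T'-T)T'^{-1}$ we also get
\begin{equation}\label{e:lip}
\|U_j(x)-U'_j(x)\|_\infty\le C\max_{k\ne l}|w_{kl}(x)-w'_{kl}(x)|.
\end{equation}

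\subsection{Forecasting}

We identify a noisy label with its one-hot vector $y\in\Delta_K$.

\begin{lemma}\label{l:fore}
Let $\Phi$ be a set of maps $\phi:[n]\times\Delta_K\to[-M,M]^K$, continuous in the second argument, with finite covering numbers $N(\Phi,u)$. One can choose $s_i\in\Delta_K$ as a function of $y_1,\dots,y_{i-1}$ so that, for every label sequence,
\begin{equation}\label{e:fore}
\sup_{\phi\in\Phi}\frac1n\sum_{i=1}^n(y_i-s_i)\cdot\phi(i,s_i)\le\frac{2M}n+\frac{12}{\sqrt n}\int_0^M\sqrt{\ln N(\Phi,u)}\,du .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2n\rceil$ and $\Phi_0=\{0\}$. For $1\le l\le L$, let $\Phi_l$ be a minimal $M2^{-l}$-cover. Give each member of $\Phi_l$ a parent in $\Phi_{l-1}$ within distance $2M2^{-l}$, and let $\mathcal D_l$ be the set of differences between a member and its parent. Every $\phi\in\Phi$ is a sum of one element of each $\mathcal D_l$ and a remainder of norm at most $M/n$. The remainder contributes at most $2M/n$ to \eqref{e:fore}.

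Run exponential weights on each $\mathcal D_l$, where $g$ earns $(y_i-s_i)\cdot g(i,s_i)$ in round $i$. These payoffs lie in an interval of length $8M2^{-l}$. Let $G_i(s)$ be the sum over $l$ of the current weighted averages of $g(i,s)$. By Brouwer's theorem, some $s_i$ equals the Euclidean projection of $s_i+G_i(s_i)$ onto $\Delta_K$. Then $(y-s_i)\cdot G_i(s_i)\le0$ for every $y\in\Delta_K$, so the $L$ algorithms together earn at most zero.

By (F3), any choice of one element per level therefore earns at most $\sum_l6M2^{-l}\sqrt{n\ln|\Phi_l|}$ in total. Comparing the $l$-th term with the integral over $[M2^{-l-1},M2^{-l}]$ gives \eqref{e:fore}.
\end{proof}

Suppose that a family $\Phi$ is assigned to every list of $n$ inputs. We turn the forecasts into a function $s:\cX\to\Delta_K$ as follows. Draw $I$ uniformly from $[n]$. Given $x$, replace $X_I$ by $x$ in the list of training inputs. Run the forecaster of the new list on $\tilde Y_1,\dots,\tilde Y_{I-1}$, and let $s(x)$ be its $I$-th forecast. Inserting the test example in position $I$ gives an i.i.d.\ sequence independent of $I$. Hence, for every fixed bounded $g$,
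\begin{equation}\label{e:batch}
\E g(X,s(X))=\frac1n\sum_{i=1}^n\E g(X_i,s_i).
\end{equation}
Given the inputs and the earlier labels, $y_i$ has mean $q(X_i)$. So if $\phi\in\Phi$ is selected using the inputs but not the labels,
\begin{equation}\label{e:mart}
\E\sum_i(q(X_i)-s_i)\cdot\phi(i,s_i)=\E\sum_i(y_i-s_i)\cdot\phi(i,s_i).
\end{equation}

\subsection{Hard Instances}

\begin{lemma}\label{l:test}
Let $\sigma$ be uniform on $\{\pm1\}^m$. Suppose that flipping one sign changes the law of one example by at most $12\beta^2/m$ in Kullback--Leibler divergence, where $\beta\le\frac15\sqrt{m/n}$. Then any guess of $\sigma_i$ from $n$ examples is wrong with probability at least $1/4$.
\end{lemma}

\begin{proof}
By Pinsker's inequality and convexity, the laws of the sample given $\sigma_i=1$ and $\sigma_i=-1$ are within $\sqrt{6n\beta^2/m}\le1/2$ in total variation.
\end{proof}

For $\beta\le1/4$, the divergence between $\pm1$ coins of means $\beta$ and $-\beta$ is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. The divergence hypothesis thus holds when each sign controls such a coin at a point of mass at most $4/m$.

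Fix distinct points $x_1,\dots,x_m$ and $r\in[0,1]^m$. Call $t\in\mathbb R^m$ \emph{feasible} if $t=bv+u\mathbf 1$, where $|u|\le b/2$ and both $r+v$ and $r-v$ are restrictions of members of $\cW$ to these points.

\begin{lemma}\label{l:inst}
For feasible $t$ and $\mu\in\mathbb R^m$ with $\|\mu-t\|_\infty\le1/4$, there is an instance $(P,T)$, supported on these points and on the labels $1,2$, with the following properties.
\begin{enumerate}
\item The law of $X$ does not depend on $(\mu,t)$ and has atoms of mass at most $4/m$. Moreover $q_1(x_i)-q_2(x_i)=\mu_i$.
\item $T(x_i)$ depends only on $(i,t_i)$, and $p_1(x_i)-p_2(x_i)$ has the sign of $\mu_i-t_i$.
\item If a method has regret at most $R$, where $R\ge0$, and predicts $1$ at $x_i$ with probability $G_i$, then
\begin{equation}\label{e:two}
\frac1m\sum_i(t_i-\mu_i)G_i\le R,\qquad\frac1m\sum_i(\mu_i-t_i)(1-G_i)\le R .
\end{equation}
\end{enumerate}
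If the points are $\gamma$-shattered with levels $r$, every $v\in[-\gamma,\gamma]^m$ is allowed in the definition of feasibility.
\end{lemma}

\begin{proof}
Average the functions realizing $r\pm v$ with the constants $\frac12\pm u/b$, obtaining $w^\pm\in\cW$. Set the off-diagonal entries of column $1$ of $T$ to $e_1=bw^+$, those of column $2$ to $e_2=bw^-$, and all other off-diagonal entries to zero. At $x_i$,
\[
e_1-e_2=t_i,\qquad\lambda_i:=1-e_1-e_2=1-b(r_i+\tfrac12)\in[\tfrac14,1].
\]
Give $x_i$ mass $\lambda_i/Z$, where $Z=\sum_i\lambda_i\in[m/4,m]$. Let $p_1+p_2=1$ and $p_1-p_2=(\mu_i-t_i)/\lambda_i$ there. Since $q_j=\lambda_ip_j+e_j$ for $j=1,2$, the first two properties hold.

Replacing predictions outside $\{1,2\}$ by $2$ cannot lower the accuracy. After this change, the regrets against the constants $2$ and $1$ are the two sums in \eqref{e:two}, with $Z$ in place of $m$. As $Z\le m$, the third property follows.

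For the last claim, take the $2^m$ shattering functions and pair those whose sign patterns differ only in the first coordinate. A convex combination of each pair equals $r_1+v_1$ at $x_1$ and keeps the inequalities at the other points. Repeating this for each coordinate realizes $r+v$, and likewise $r-v$.
\end{proof}

\begin{lemma}\label{l:sweep}
There is $\gamma_0>0$, depending only on $b$, such that the following holds for $\gamma\le\gamma_0$ and $m>n$. Let $\sigma\in\{\pm1\}^m$ be random, with any $n+1$ coordinates independent and uniform. If $r+\gamma\sigma$ and $r-\gamma\sigma$ are always restrictions of members of $\cW$, then
\[
\Rt\ge\frac{\sqrt{b\gamma}}{128}-\frac nm .
\]
\end{lemma}

\begin{proof}
Let $\eta=b\gamma$, $J=\lceil1/(2\sqrt\eta)\rceil$ and $\beta=\frac18-\eta$. Choose $\gamma_0$ so that $2J\eta\le\min\{b/2,1/16\}$ and $J\le1/\sqrt\eta$. Then $\beta\in[\frac1{16},\frac18]$. For $|u|\le2J\eta$, apply Lemma~\ref{l:inst} with
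\[
\mu=\sigma/8,\qquad t=\eta\sigma+u\mathbf 1 .
\]
The law of the sample does not depend on $u$.

Fix a test-time method with worst-case regret at most $R$, where $R\ge0$. Let $G_i^\pm(z)$ be the probability, given $\sigma_i=\pm1$, that it predicts $1$ at $x_i$ when shown the matrix with $t_i=z$. If $x_i$ is absent from the sample, the sample is independent of $\sigma_i$. Hence $|G_i^+-G_i^-|\le4n/m$.

Put $G=\frac1m\sum_iG_i^+$ and $\bar G(u)=\frac12(G(u-\eta)+G(u+\eta))$. The average over $\sigma$ of the first expression in \eqref{e:two} is
\[
\frac1{2m}\sum_i\bigl[(u-\beta)G_i^+(u+\eta)+(u+\beta)G_i^-(u-\eta)\bigr]\ge u\bar G(u)+\frac\beta2\bigl(G(u-\eta)-G(u+\eta)\bigr)-\frac nm .
\]
The average of the second expression equals that of the first minus $u$. With $R'=R+n/m$, we obtain
\begin{equation}\label{e:sweep}
R'\ge\max\bigl\{u\bar G(u),\,-u(1-\bar G(u))\bigr\}+\frac\beta2\bigl(G(u-\eta)-G(u+\eta)\bigr).
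\end{equation}
This family of inequalities is preserved when $G(z)$ is replaced by $1-G(-z)$, so we may assume $G(0)\ge1/2$.

Suppose $R'\le\beta/(8J)$. Write $g_j=G(2j\eta)$ and use $u=(2j+1)\eta$ for $0\le j<J$. The maximum in \eqref{e:sweep} is nonnegative, so $g_j-g_{j+1}\le1/(4J)$. Thus $g_j\ge1/4$ for $0\le j\le J$. Summing \eqref{e:sweep} over these values of $u$ gives
\[
\frac\beta8\ge JR'\ge\frac{\eta J^2}4+\frac\beta2(g_0-g_J)\ge\frac1{16}-\frac\beta4 .
\]
This forces $\beta\ge1/6$, a contradiction. Therefore $R'>\beta/(8J)\ge\sqrt\eta/128$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{t:bayes}}

\emph{Lower bound.} Choose $\gamma$ with $\min\{a_n(\gamma),\gamma\}\ge\delta_n/2$. Take $m=\min\{d(\gamma),n\}$ points that are $\gamma$-shattered, and set $\beta=\frac b5\min\{a_n(\gamma),\gamma\}$. For uniform $\sigma\in\{\pm1\}^m$, use Lemma~\ref{l:inst} with $\mu=\beta\sigma$ and either of the feasible vectors
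\[
t_i^+=\beta\,\mathbf 1\{\sigma_i=1\},\qquad t_i^-=-\beta\,\mathbf 1\{\sigma_i=-1\}.
\]
Both give the same law of the sample. The constant $2$ is a Bayes classifier under $t^+$, and the constant $1$ is one under $t^-$.

Let a test-time method have regret at most $R$ on these instances. Set $\hat\sigma_i=1$ if it predicts $1$ at $x_i$ when shown the matrix with $t_i=0$, and $\hat\sigma_i=-1$ otherwise. Apply the first inequality of \eqref{e:two} to $t^+$ and the second to $t^-$. Averaging over $\sigma$ gives
\begin{equation}\label{e:guess}
R\ge\frac\beta m\sum_i\Prob(\sigma_i=-1,\hat\sigma_i=1),\qquad R\ge\frac\beta m\sum_i\Prob(\sigma_i=1,\hat\sigma_i=-1).
\end{equation}
Adding these and using Lemma~\ref{l:test} gives $R\ge\beta/8\ge c\delta_n$.

The term $\sqrt{V/n}$ is classical. Take no noise and the uniform law on $V$ Natarajan-shattered points. Give the two witness labels of point $i$ probabilities $(1\pm\beta\sigma_i)/2$, with $\beta=\frac15\sqrt{V/n}$. Then $\cH$ contains a Bayes classifier, and Lemma~\ref{l:test} gives regret at least $\beta/4$.

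\emph{Upper bound.} Fix $0<v\le1$ and a list $x_1,\dots,x_n$. For $h\in\cH$ and a field $T$, write $z_j=U_{h(x_i)}(x_i)-U_j(x_i)$, suppressing $i$. By (F2) and \eqref{e:lip}, there is a set of at most $N_n(v)^{K^2}$ fields in which every admissible $T$ has a representative $T'$ with $\|z_j-z_j'\|_\infty\le\theta:=Cv$ for all $h,i,j$.

Let $\chi$ equal $1$ on $(-\infty,\theta]$, equal $0$ on $[2\theta,\infty)$, and be linear in between. Apply Lemma~\ref{l:fore} to the tests
\[
\phi_{h,T'}(i,s)=\sum_{j=1}^K\chi(s\cdot z_j')\,z_j',
\]
of which there are at most $\Pi N_n(v)^{K^2}$. Output $\hat q=s$.

Let $h\in\cH$ be a Bayes classifier, and let $T'$ represent the true field. Consider round $i$, with forecast $s$, noisy posterior $q$ and decision $J$ given by \eqref{e:post}. By \eqref{e:inv}, the conditional regret is $q\cdot z_J$, and almost surely $q\cdot z_j\ge0$ for all $j$. Since $s\cdot z_J\le0$, we have $\chi(s\cdot z_J')=1$. Therefore
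\[
q\cdot z_J\le\sum_j\chi(s\cdot z_j')\,q\cdot z_j\le\sum_j\chi(s\cdot z_j')\bigl[(q-s)\cdot z_j'+s\cdot z_j'+\theta\bigr]\le(q-s)\cdot\phi_{h,T'}(i,s)+3K\theta .
\]
The choice of $T'$ does not use the labels. By \eqref{e:batch}, \eqref{e:mart} and \eqref{e:fore}, the regret is at most
\[
C\Bigl(v+\sqrt{\ln\Pi/n}+a_n(v/8)\ln(2n/v)\Bigr).
\]
Take $v=16\delta_n$; if this exceeds one, the claimed bound is trivial. The definition of $\delta_n$ gives $a_n(2\delta_n)\le\delta_n$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{t:agn} and Corollary \ref{c:iff}}

Only the last inequality of the theorem needs proof. Fix $0<\tau\le1$. For $s\in\Delta_K$, let $\hat s=(1-\tau)s+\tau\xi$ with $\xi$ uniform on $\Delta_K$, and let $J=\argmax_j\hat s\cdot U_j(x)$.

We first show that the law of $J$ is stable. For $j\ne k$, the linear function $\xi\cdot(U_j-U_k)$ equals $1$ and $-1$ at rows $j$ and $k$ of $T(x)$. Its range on $\Delta_K$ thus has length at least $2$. The simplex contains the cones joining any level set to a minimizer and a maximizer. Comparing volumes shows that the density of this function is at most $(K-1)/2$.

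If every score $\hat s\cdot U_j$ changes by at most $\eta$, then $J$ changes only if two scores were within $2\eta$ of each other. By the density bound, this has probability at most $K^3\eta/\tau$.

It follows that the bounded tests
\[
\phi_{h,T}(i,s)=U_{h(x_i)}(x_i)-\E_\xi U_J(x_i)
\]
are continuous in $s$. By \eqref{e:lip}, they change by at most $Cv/\tau$ when each $w_{kl}(x_i)$ changes by at most $v$. The family $\Phi$ of all these tests therefore satisfies $\ln N(\Phi,u)\le\ln\Pi+K^2\ln N_n(c\tau u)$. Apply Lemma~\ref{l:fore} and output $\hat q(x)=(1-\tau)s(x)+\tau\xi$.

The conditional regret against $h$ is $q\cdot\phi_{h,T}=(q-s)\cdot\phi_{h,T}+s\cdot\phi_{h,T}$. The last term is at most $C\tau$, because $\hat s\cdot(U_{h(x)}-U_J)\le0$ and $\|s-\hat s\|_1\le2\tau$. Using \eqref{e:batch}, \eqref{e:mart}, \eqref{e:fore} and (F2),
\begin{equation}\label{e:master}
\Rp\le C\Bigl(\tau+\sqrt{\ln\Pi/n}+\int_0^Ma_n(c\tau u)\ln\frac{2n}{c\tau u}\,du\Bigr).
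\end{equation}
The definition of $\varepsilon_n$ gives $a_n(\gamma)\le\min\{1,\varepsilon_n+\varepsilon_n^2/\gamma\}$. Take $\tau=\varepsilon_n\ln n$; if this exceeds one, the claim is trivial. The range $u\le1/n$ contributes $O(\ln n/n)$ to the integral. The rest contributes at most $C\ln n\,(\varepsilon_n+\varepsilon_n^2\ln n/\tau)\le C\varepsilon_n\ln n$. This proves the theorem.

For the corollary, if $d(\gamma)=\infty$ for some $\gamma$, then $\delta_n\ge\gamma$ for all $n$. Theorem~\ref{t:bayes} then bounds all four regrets away from zero. If $d$ is always finite, fix $\tau$ and run the forecaster on a minimal $\tau$-cover of $\Phi$ only. Replacing a test by its representative costs at most $2\tau$ per round. By (F1) and (F2), the logarithm of the size of the cover is $O(\ln^2n)$ for fixed $\tau$. Hence $\limsup_n\Rp\le C\tau$ for every $\tau$. The other three regrets lie between $0$ and $\Rp$. \qed

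\subsection{Proof of Theorem \ref{t:rates}}

Constants may now depend on $\cW$ and on the auxiliary exponent $\kappa'$. For $\kappa'>\kappa$, we have $a_n(\gamma)\le\min\{1,C\gamma^{-\kappa'/2}n^{-1/2}\}$. Put $\gamma_*=n^{-1/(\kappa'+2)}$. For $\gamma\ge\gamma_*$ we get $a_n(\gamma)\le C\gamma_*$, so $\delta_n\le C\gamma_*$.

If $\kappa'\le2$, then $\gamma a_n(\gamma)\le C\gamma_*^2$ for $\gamma\le\gamma_*$, so $\varepsilon_n\le C\gamma_*$. If $\kappa'\ge2$, the inequality $\min\{1,z\}\le z^{2/\kappa'}$ gives $\gamma a_n(\gamma)\le Cn^{-1/\kappa'}$ for all $\gamma$, so $\varepsilon_n\le Cn^{-1/(2\kappa')}$. Letting $\kappa'\downarrow\kappa$ in Theorems~\ref{t:bayes} and~\ref{t:agn} proves the upper bounds.

For $0<\kappa'<\kappa$ and small $\gamma$, we have $d(\gamma)\ge\gamma^{-\kappa'}$. Hence $\delta_n\ge n^{-1/(\kappa'+2)}$ for large $n$. This proves the lower bound for $\Bt$, and \eqref{e:low} for $\kappa\le3$.

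If $3<\kappa'<\kappa$, apply Lemma~\ref{l:sweep} with $m=\lceil\gamma^{-\kappa'}\rceil$ shattered points, uniform $\sigma$, and $\gamma=c\,n^{-2/(2\kappa'-1)}$. For small $c$, we have $n/m\le n\gamma^{\kappa'}\le\sqrt{b\gamma}/256$. Thus $\Rt\ge c\,n^{-1/(2\kappa'-1)}$. Letting $\kappa'\uparrow\kappa$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{t:holder}}

Constants may depend on $b$, $D$ and $\alpha$. Two $\gamma$-shattered points must be at distance at least $(2\gamma)^{1/\alpha}$. Conversely, any values $\frac12\pm\gamma$ on a grid of that spacing extend to a member of $\cW$. So $d(\gamma)\asymp\gamma^{-\kappa}$, and the lower bound is \eqref{e:low}. It remains to construct the estimator.

\emph{Notation.} Code the labels $1,2$ as $+1,-1$, and represent a point of $\Delta_2$ by its mean in $[-1,1]$. Put
\[
\mu(x)=\E[\tilde Y\mid X=x],\qquad t=T_{21}-T_{12},\qquad\omega=(1-T_{12}-T_{21})^{-1}.
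\]
The rule \eqref{e:post} predicts $+1$ exactly when the estimate is at least $t(x)$. If $F(x)$ is the expected prediction, the regret against $h$ is $\frac12\E[\omega(\mu-t)(h-F)]$.

Let $\tau=n^{-1/\max\{\kappa+2,2\kappa-1\}}$, with $n$ large enough that $\tau\le1/2$. Set
\[
L=\lceil\log_2(1/\tau)\rceil,\qquad\Lambda=C_0L,\qquad\gamma_k=\tau2^{-k}/\Lambda\quad(0\le k\le L),
\]
where the absolute constant $C_0\ge1$ is fixed below. Take nested dyadic partitions $\mathcal P_k$, with $m_k\le C\gamma_k^{-\kappa}$ cells, such that every member of $\cW$ oscillates by at most $\gamma_k$ on each cell.

For the analysis, choose $t_k$ constant on the cells of $\mathcal P_k$, with values in $\gamma_k\mathbb Z$ and $|t-t_k|\le2\gamma_k$. Choose $\omega_0\ge1$ constant on the cells of $\mathcal P_0$, with values in $\tau\mathbb Z$ and $|\omega-\omega_0|\le C\tau$. Over all admissible fields, there are at most $(C/\gamma_0)^{2m_0}$ pairs $(t_0,\omega_0)$.

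Define
\[
A(v)=\tfrac12\bigl(\tanh(v+1)+\tanh(v-1)\bigr),\qquad B(v)=\tfrac12\bigl(\tanh(v+1)-\tanh(v-1)\bigr).
\]
Then $A$ is odd and increasing, and $\tanh(v+\zeta)=A(v)+\zeta B(v)$ for $\zeta=\pm1$. With absolute constants,
\begin{equation}\label{e:AB}
B(v)\asymp e^{-2|v|},\qquad|A'(v)|+|B'(v)|+(1-|A(v)|)\le Ce^{-2|v|}.
\end{equation}

\emph{First stage.} For $s\in[-1,1]$, let $\bar s=\tau\lfloor s/\tau+\vartheta\rfloor$, where $\vartheta$ is uniform on $[0,1)$. On the first half of the sample, apply Lemma~\ref{l:fore} to the scalar tests
\[
\phi(i,s)=\omega_0(x_i)\Bigl[h(x_i)-\E_\vartheta A\Bigl(\frac{\bar s-t_0(x_i)}\tau\Bigr)\Bigr],
\]
for all $h\in\cH$ and all possible pairs $(t_0,\omega_0)$. A scalar test $\phi$ stands for the vector $(\phi,-\phi)$. The average over $\vartheta$ makes these tests continuous in $s$. Round the resulting function $s$ with one draw of $\vartheta$ to get $\bar s:\cX\to\tau\mathbb Z$.

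Write $v=(\bar s-t)/\tau$ and $v_k=(\bar s-t_k)/\tau$. By \eqref{e:AB},
\[
(s-t_0)(h-A(v_0))\le2\tau+\tau|v_0|(1-|A(v_0)|)\le C\tau .
\]
Splitting $\mu-t_0=(\mu-s)+(s-t_0)$ and using \eqref{e:fore}--\eqref{e:mart} gives
\begin{equation}\label{e:stage1}
\E[\omega_0(\mu-t_0)(h-A(v_0))]\le C\Bigl(\tau+\sqrt{\frac{\ln\Pi+m_0\ln(C/\gamma_0)}n}\Bigr).
\end{equation}

\emph{Second stage.} Condition on $\bar s$. A \emph{level-$k$ atom} is the intersection of a cell of $\mathcal P_k$ with a level set of $\bar s$. For each of the $n'=\lceil n/2\rceil$ remaining examples, toss a $\pm1$ coin of mean $(\tilde Y_i-\bar s(X_i))/3$. Draw $k$ uniformly from $[L]$. Let $\zeta(x)$ be the majority of the coins in the level-$k$ atom of $x$, with a fair coin deciding ties and empty atoms.

The final estimate is $\bar s(x)+\tau(\zeta(x)+\xi)$, clipped to $[-1,1]$, where $\xi$ is independent with distribution function $(1+\tanh)/2$. It does not use $T$. Clipping does not change the decision, since $|t|<1$. If $z_k(x)$ is the mean of $\zeta(x)$ when level $k$ is drawn, then
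\begin{equation}\label{e:F}
F=A(v)+\frac1L\sum_{k=1}^Lz_kB(v).
\end{equation}

\emph{The gain of a vote.} For a level-$k$ atom $Q$ of positive mass, put
\[
r_Q=\E[\mu-\bar s\mid X\in Q],\qquad N_Q=n'\Prob(Q),\qquad\nu_Q=\min\{N_Q,\sqrt{N_Q}\}.
\]
We claim that on $Q$,
\begin{equation}\label{e:vote}
r_Qz_k\ge c\,|r_Q|\min\{1,\nu_Q|r_Q|\}
\end{equation}
with an absolute $c$. Given that $Q$ holds $j$ examples, its coins are i.i.d.\ with mean $\theta=r_Q/3$. The mean of their majority is odd and nondecreasing in $\theta$. For $j=2l+1$ its derivative is $j\binom{2l}l4^{-l}(1-\theta^2)^l$, which is at least $c\sqrt j$ when $\theta^2\le1/j$. For even $j\ge2$, the mean is the same as for $j-1$. So its absolute value is at least $c\min\{1,|\theta|\sqrt j\}$.

By the Paley--Zygmund inequality, $j>N_Q/2$ with probability at least $N_Q/(4(N_Q+1))$, and on this event $j\ge1$. Considering $N_Q\le1$ and $N_Q>1$ separately gives \eqref{e:vote}.

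\emph{Offsetting the fine scales.} Let $\psi=e^{-2|v_0|}$. Since $|v-v_k|\le2^{1-k}/\Lambda$, \eqref{e:AB} gives $B(v_k)\asymp\psi$ and $|F-A(v_0)|\le C\psi$. Telescoping \eqref{e:F} yields
\[
F-A(v_0)=\sum_{k=1}^L\Bigl(\frac{z_kB(v_k)}L+\Gamma_k\Bigr)+O(2^{-L}),
\]
where
\[
\Gamma_k=A(v_k)-A(v_{k-1})+\frac{B(v_k)-B(v_{k-1})}L\sum_{j=1}^{k-1}z_j .
\]
The $k$-th summand is constant on level-$k$ atoms, as are $\psi$ and $\omega_0$. Also $|\Gamma_k|\le C_1\psi2^{-k}/\Lambda$ with $C_1$ absolute. For large enough $C_0$, \eqref{e:vote} therefore gives, on each level-$k$ atom $Q$,
\begin{equation}\label{e:offset}
r_Q\Bigl(\frac{z_kB(v_k)}L+\Gamma_k\Bigr)\ge\frac{c\,\psi|r_Q|}L\bigl(\min\{1,\nu_Q|r_Q|\}-2^{-k}\bigr)\ge-\frac{c\,\psi\,4^{-k}}{L\,\nu_Q}.
\end{equation}
The last step holds because the middle expression is negative only if $|r_Q|<2^{-k}/\nu_Q$.

Within one cell, the values of $v_0$ on different atoms are distinct points of a translate of $\mathbb Z$. Hence $\sum_Q\psi(Q)\le Cm_k$, where the sum is over level-$k$ atoms. Also $\Prob(Q)/\nu_Q\le1/n'+\sqrt{\Prob(Q)/n'}$. By the Cauchy--Schwarz inequality,
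\[
\sum_Q\frac{\Prob(Q)\psi(Q)}{\nu_Q}\le C\Bigl(\frac{m_k}n+\sqrt{\frac{m_k}n}\Bigr).
\]
Now write $\mu-t_0=(\mu-\bar s)+\tau v_0$ and note that $\tau|v_0|\psi\le\tau$. Multiply \eqref{e:offset} by $\omega_0\Prob(Q)$, and sum over atoms and levels. This gives
\begin{equation}\label{e:stage2}
\E[\omega_0(\mu-t_0)(F-A(v_0))]\ge-C\tau-C\max_{k\le L}4^{-k}\Bigl(\frac{m_k}n+\sqrt{\frac{m_k}n}\Bigr).
\end{equation}

\emph{The rate.} We have $m_k\le C\Lambda^\kappa\tau^{-\kappa}2^{k\kappa}$, $2^k\le2/\tau$ and $1/n=\min\{\tau^{\kappa+2},\tau^{2\kappa-1}\}$. Hence
\[
4^{-k}\frac{m_k}n\le C\Lambda^\kappa\frac{\max\{\tau^{-\kappa},\tau^{2-2\kappa}\}}n\le C\Lambda^\kappa\tau,\qquad
16^{-k}\frac{m_k}n\le C\Lambda^\kappa\frac{\max\{\tau^{-\kappa},\tau^{4-2\kappa}\}}n\le C\Lambda^\kappa\tau^2 .
\]
The second bound with $k=0$ also controls \eqref{e:stage1}. Replacing $\omega(\mu-t)$ by $\omega_0(\mu-t_0)$ changes the regret by at most $C\tau$. Subtracting \eqref{e:stage2}, averaged over $\bar s$, from \eqref{e:stage1} shows that
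\[
\Rp\le C\sqrt{\ln\Pi/n}+C\tau(\ln n)^{\kappa+1},
\]
which is the claimed rate. \qed

\subsection{Proof of Theorem \ref{t:code}}

Let $\cX$ be the disjoint union of the finite fields $\cX_l=\mathbb F_{4^l}$, $l\ge1$. Let $\mathcal C_l$ consist of the functions $x\mapsto(-1)^{\operatorname{Tr}g(x)}$ on $\cX_l$, where $g$ is a polynomial of degree less than $2^l$ and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For a uniformly random $g$, any $2^l$ of these signs are independent and uniform, by interpolation. The set $\mathcal C_l$ is closed under negation, and $\ln|\mathcal C_l|\le Cl2^l$.

Put $\gamma_l=\frac122^{-l/\kappa}$. Let $\cW_0$ be the set of functions whose restriction to each $\cX_l$ lies in $\frac12+\gamma_l\operatorname{conv}(\mathcal C_l)$. Let $\cW$ be the convex hull of $\cW_0$ and the constants $0$ and $1$. This is a noise class.

\emph{The exponent.} Any $2^l$ points of $\cX_l$ are $\gamma_l$-shattered, so $d(\gamma)\ge c\gamma^{-\kappa}$ for small $\gamma$. For the converse, we approximate $\cW_0$ uniformly within $\gamma$. On blocks with $\gamma_l\le\gamma$, the constant $\frac12$ suffices.

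On any other block, Hoeffding's inequality and a union bound over $4^l$ points show that each element of $\operatorname{conv}(\mathcal C_l)$ is within $\gamma/\gamma_l$ of an average of $O(l\gamma_l^2/\gamma^2)$ members of $\mathcal C_l$. Since $\kappa>2$, the logarithm of the total number of approximants is at most
\[
C\sum_{l:\gamma_l>\gamma}l^22^l\gamma_l^2/\gamma^2=O\bigl(\gamma^{-\kappa}\ln^2(1/\gamma)\bigr).
\]
Mixing with the two constants adds $O(\ln(1/\gamma))$, at the cost of a constant factor in the accuracy. A $\gamma$-shattered set of size $m$ yields $2^m$ functions at mutual distance at least $2\gamma$. Hence $d(\gamma)=O(\gamma^{-\kappa}\ln^2(1/\gamma))$, and $\cW$ has exponent $\kappa$.

\emph{The rate.} Choose $l$ with $2^{l-1}\le n<2^l$. Apply Lemma~\ref{l:sweep} on $\cX_l$, with $m=4^l>n^2$, levels $r_i=\frac12$, scale $\gamma_l$, and $\sigma$ given by a random polynomial. For large $n$,
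\[
\Rt\ge\frac{\sqrt{b\gamma_l}}{128}-\frac1n\ge c\,n^{-1/(2\kappa)} .
\]
The matching upper bound is \eqref{e:up}. \qed

\subsection{Proof of Theorem \ref{t:cc}}

Let $\lambda=1-\sum_je_j\in[\frac12,1]$, so that $p=(q-e)/\lambda$. Let $\mathbf 1_j$ be the $j$-th unit vector.

\emph{Upper bound.} Apply Lemma~\ref{l:fore} with $M=1$ to
\[
\phi_{h,e}(i,s)=\mathbf 1_{h(x_i)}-\operatorname{softmax}\bigl((s-e)/\tau\bigr).
\]
Output $\hat q=s+\tau\xi$, where $\xi$ has independent standard Gumbel entries. The decision \eqref{e:shift} then follows this softmax law. So $\lambda$ times the conditional regret against $h$ equals
\[
(q-e)\cdot\phi_{h,e}=(q-s)\cdot\phi_{h,e}+(s-e)\cdot\phi_{h,e}\le(q-s)\cdot\phi_{h,e}+\tau\ln K .
\]
The tests are $(1/\tau)$-Lipschitz in $e$ for the supremum norm. Rounding $e$ down to multiples of $\tau u$ gives
\[
N(\Phi,u)\le\Pi\min\bigl\{(K+1)^{\rho/(\tau u)},\ (1+\rho/(\tau u))^K\bigr\}.
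\]
By \eqref{e:fore}--\eqref{e:mart}, the first count bounds the regret by
\[
C\Bigl(\sqrt{\ln\Pi/n}+\tau\ln K+\sqrt{\rho\ln(K+1)/(\tau n)}\Bigr),
\]
and we take $\tau=(\rho/n)^{1/3}$. The second count, with $\tau=1/n$, gives $C(\sqrt{\ln\Pi/n}+\sqrt{K\ln n/n})$. The better of the two choices proves the upper bound.

\emph{Lower bound.} Let $\cX=[\lfloor K/2\rfloor]$, $h_1(i)=2i-1$ and $h_2(i)=2i$. Set
\[
m=\min\bigl\{\lfloor K/2\rfloor,\lceil(\rho^2n)^{1/3}\rceil\bigr\},\qquad\beta=\min\Bigl\{\frac\rho{4m},\frac15\sqrt{\frac mn}\Bigr\}.
\]
Then $m\beta\le1/8$, and $\beta\ge c\,\pi_n$ because $\rho^2n\ge1$. Let $X$ be uniform on $[m]$. For $\sigma\in\{\pm1\}^m$, define
\[
q(i)=\beta\sum_{j=1}^{2m}\mathbf 1_j+\frac{1-2m\beta}2(\mathbf 1_{2i-1}+\mathbf 1_{2i})+\frac{\beta\sigma_i}2(\mathbf 1_{2i-1}-\mathbf 1_{2i}),
\]
\[
e^+=\beta\sum_{i:\sigma_i=1}\mathbf 1_{2i-1},\qquad e^-=\beta\sum_{i:\sigma_i=-1}\mathbf 1_{2i}.
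\]
Both noise vectors have total mass at most $\rho$ and are dominated by every $q(i)$, so both define valid clean posteriors. At the point $i$, the entries of $q-e^\pm$ are at least $5/16$ on the classes $2i-1$ and $2i$, and at most $\beta\le1/8$ elsewhere. Thus $h_2$ is Bayes optimal under $e^+$ and $h_1$ under $e^-$. Any prediction outside the pair loses at least $\beta$.

Let $\hat\sigma_i=1$ if $\hat q_{2i-1}(i)\ge\hat q_{2i}(i)$, and $\hat\sigma_i=-1$ otherwise. Under $e^+$, the noise vanishes on each pair with $\sigma_i=-1$. If $\hat\sigma_i=1$ there, the rule \eqref{e:shift} does not predict $2i$ and loses at least $\beta$. Under $e^-$, it likewise loses at least $\beta$ when $\sigma_i=1$ and $\hat\sigma_i=-1$. So \eqref{e:guess} holds.

Flipping $\sigma_i$ exchanges two probabilities that differ by $\beta$ and are at least $3/8$. The divergence per example is therefore at most $3\beta^2/m$. Lemma~\ref{l:test} gives regret at least $\beta/8\ge c\,\pi_n$. \qed

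\end{document}
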